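# Robo-advising: The Hardest Investor with Bounded Mistakes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robo-advisor learns an investor's risk aversion, which lies on a grid, from costly portfolio choices. Her mistakes are i.i.d., have mean zero, and never exceed $r$ grid steps. Alsabah, Capponi, Ruiz Lacedelli and Stern show that $8r^2\ln(2/\delta)$ choices suffice for error probability $\delta$. We determine how far this can be improved by a robo-advisor that knows the law of the mistakes and stops adaptively. We find the worst-case expected number of choices, up to universal constants, for all $r$ and all $\delta\le 1/10$. As $\delta\to0$, it is asymptotic to $(2/\pi^2)r^2\ln(1/\delta)$ if $r\gg\log^*(1/\delta)$. For fixed $r$ it is asymptotic to $\ln(1/\delta)/\ln^{(r+1)}(1/\delta)$, where $\ln^{(k)}$ is the $k$-fold iterated logarithm. An unknown law costs asymptotically nothing extra if sufficiently many market states share it. For fixed $r$, known laws, an irreducible market with $n$ states and a cost $\kappa>0$ per choice, the minimax regret over $T$ periods is asymptotic to $\kappa n\ln T/\ln^{(r+1)}T$.

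## 1 Introduction

An automated advisor must learn how much risk its client is willing to bear, and each time it consults her it uses some of her time. Alsabah et al. (2021), henceforth ACRS, model this tradeoff. Their investor has an unknown risk aversion in each market state. When solicited, she picks a portfolio as if her risk aversion were perturbed by a mean-zero mistake. The robo-advisor solicits her a fixed number of times, averages the answers, and rounds to the grid. If mistakes are at most $r$ grid steps, then $8r^2\ln(2/\delta)$ solicitations give the right answer with probability $1-\delta$.[^1] The main convergence bound of ACRS is proportional to this count.

We ask how small the count can be made. The robo-advisor may decide when to stop, and it is given the entire law of the mistakes. For any one law, it can then avoid error altogether by waiting until the two extreme mistakes have both occurred. The hardest investor therefore depends on $\delta$, and classical fixed-law asymptotics do not identify her.

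The answer is governed by one recursion. Put $\ell_0=L=\ln(1/\delta)$ and $\ell_{k+1}=\ln(1+\ell_k)$. For $\delta\le1/10$, we show that the worst-case expected number of solicitations is within universal constants of
$$L\,\frac{2+\ell_r}{\ell_r^2}.$$
As $\delta\to0$, we obtain exact constants in two regimes. If $r$ is much larger than $\log^*(1/\delta)$, the bound of ACRS can be divided by $4\pi^2$ and by no more. If $r$ is fixed, even the order $\ln(1/\delta)$ can be beaten, but only by an iterated logarithm. Each further grid step of mistakes adds one level to that logarithm.

The optimal algorithm uses the law only through two expectations. When many states share an unknown law, these can be learned at negligible cost. We also determine the minimax regret for known laws and fixed $r$. Regret is a criterion that ACRS propose for future study.

Section 2 reviews related work and Section 3 sets up the model. Section 4 contains the algorithm and the results. Section 5 evaluates the bounds numerically, and Section 6 concludes. All proofs are in the Appendix.

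[^1]: This is their Lemma 4.3 with range $R_s=2r$ and grid step $\xi=1$. The lemma prints $R_s$ where Hoeffding's inequality, used in its proof, gives $R_s^2$.

## 2 Literature Review

Later work on robo-advising treats changing preferences (Capponi et al., 2022), the design of questions (Cheng et al., 2023; Chen et al., 2026), and feedback through scores (Wang and Wong, 2026). Our concern is the limit of what can be learned under the original protocol of ACRS.

The rounded average goes back to Hammersley (1950). Robbins (1970) and McCabe (1972) estimate an integer mean sequentially, for normal and Poisson data respectively. The fourfold saving from sequential stopping is classical in the normal case. Burnashev (1976) shows, for communication with feedback, that outcomes of probability zero permit error-free stopping. Pensia et al. (2024) characterize the fixed sample size needed to distinguish a given pair of laws. We instead maximize the sequential complexity over all centered laws with a given range. To our knowledge, neither its order nor the iterated logarithms were known.

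Three of our ingredients are borrowed:

- The algorithm inverts nonnegative supermartingales, as in the betting method of Waudby-Smith and Ramdas (2024).
- The lower bound adapts the change of measure of Wald (1945) to laws with different supports.
- The constant $\pi^2$ reflects the known fact that a squared cosine minimizes Fisher information on an interval (Huber, 1974; Bickel, 1981).

Noise that is hard to tell from its own shift also arises in differential privacy. Gilani et al. (2025) optimize such noise under a cost constraint. Dagan and Kur (2022) use bounded noise whose density falls extremely fast near the edges, and theirs is the closest construction to ours. Their noise is continuous, and they consider a fixed number of queries.

## 3 Model

### 3.1 States and Actions

The market follows an irreducible Markov chain on $n$ states and is unaffected by investment decisions. In each period the robo-advisor observes the state. It then either selects one of finitely many portfolios or asks the investor to select one, at a cost $\kappa\ge0$.

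### 3.2 Investor's Behavior

We measure risk aversion in grid steps. In state $s$ it equals $\theta_s\in\Theta$, where $\Theta$ is a finite set of at least two consecutive integers. Portfolio $a$ gives utility $u(\theta_s,s,a)$.

Fix an integer $r\ge1$, and let $\mathcal M_r$ be the set of mean-zero laws $p=(p_k)$ on $\{-r,\dots,r\}$. When solicited in state $s$, the investor acts with risk aversion
$$Y=\theta_s+X .$$
The mistakes $X$ are independent of one another and of the market. In each state they have a law in $\mathcal M_r$ that does not depend on $\theta_s$.[^2]

For $y\in\Theta+\{-r,\dots,r\}$, we assume that $u(y,s,\cdot)$ has a unique maximizer $g(y,s)$. As in Assumption 3.1 of ACRS, $g(\cdot,s)$ is one-to-one. A solicitation therefore reveals $Y$.

[^2]: These investors belong to the model of ACRS, with grid $\Theta+\{-r,\dots,r\}$. Their robo-advisor knows only the mean, support and variance of the mistakes, so our lower bounds apply to it as well.

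### 3.3 Performance Measures

A *rule* for one state consists of a possibly randomized stopping time $N$, the number of solicitations, and an estimate $\hat\theta$. It is *$\delta$-correct for $p$* if, for every $\theta\in\Theta$, it stops with $\hat\theta=\theta$ with probability at least $1-\delta$.

**Definition 3.1.** The *adaptive sample complexity* is
$$f_r(\delta)=\sup_{p\in\mathcal M_r}\ \inf_{\text{rules }\delta\text{-correct for }p}\ \max_{\theta\in\Theta}\ \mathbb E_\theta N .$$

The *regret* of a policy over $T$ periods is the expected utility it loses relative to always holding $g(\theta_s,s)$, plus its expected solicitation costs. The *minimax regret* $\mathrm{Reg}(T)$ is defined in the same order as $f_r$. First the laws are chosen, then a policy that knows the laws and $T$, and then the profile $(\theta_s)$.

## 4 Optimal Solicitation

Unless stated otherwise, $\delta\le1/10$ and $L=\ln(1/\delta)$. Define
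$$\ell_0=L,\qquad \ell_{k+1}=\ln(1+\ell_k),\qquad j=\min\{k:\ell_k\le1\},\qquad H=L\,\frac{2+\ell_r}{\ell_r^2}.$$
Here $j=\log^*(1/\delta)+O(1)$, where $\log^*$ counts the logarithms needed to bring a number down to at most $1$. For fixed $k$, $\ell_k\sim\ln^{(k+1)}(1/\delta)$ as $\delta\to0$.

### 4.1 Algorithm

A *score* is a nonincreasing function $x:\mathbb Z\to(0,\infty)$. The algorithm takes a score and two numbers $m_\pm\ge\mathbb E\,x(1\pm X)$.

**Algorithm 1.** Set $\theta^-=\min\Theta$, $\theta^+=\max\Theta$, and $U(c)=V(c)=1$ for $c\in\Theta$. While $\theta^-<\theta^+$, do the following at each visit to the state.

1. Solicit the investor and observe $Y$.
2. For every $c\in\Theta$, multiply $U(c)$ by $x(Y-c)/m_+$ and $V(c)$ by $x(c-Y)/m_-$.
3. For every $c$ with $U(c)\ge2/\delta$, replace $\theta^+$ by $\min(\theta^+,c)$. For every $c$ with $V(c)\ge2/\delta$, replace $\theta^-$ by $\max(\theta^-,c)$.

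Then output $\hat\theta=\theta^+$, and invest accordingly at all later visits.

The product $U(c)$ is evidence that $\theta\le c$, and $V(c)$ is evidence that $\theta\ge c$. Because the score is monotone, no union bound over $\Theta$ is needed.

**Lemma 4.1.** *Algorithm 1 stops with a wrong output with probability at most $\delta$. Let $A=\ln(2/\delta)$ and $Z_\pm=\ln x(\pm X)-\ln m_\pm$. If $Z_\pm\le b$ and $\mathbb EZ_\pm\ge G>0$, then*
$$\mathbb EN\le 2(A+b)/G.\tag{1}$$
*If in addition $\operatorname{Var}Z_\pm\le b\,\mathbb EZ_\pm$, then*
$$\mathbb EN\le\Big(A+b+2\sqrt{b(A+b)}\Big)\Big/G.\tag{2}$$

None of our scores depends on the law of the mistakes. The law enters only through $m_+$ and $m_-$.

### 4.2 Sample Complexity Analysis

The Kullback–Leibler divergence between a bounded law and its shift is infinite, so the usual lower bound is vacuous. For a law $p$ with support exactly $\{-r,\dots,r\}$, we use instead
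$$\mathcal E(p)=L\,p_{-r}+\sum_{k=0}^{r-1}(p_{-k}-p_{k+1})\ln\frac{p_{-k}}{p_{k+1}} .$$
The first term values a conclusive observation at $L$ rather than at infinity.

**Lemma 4.2.** *Let $X\sim p$. Let the observations be i.i.d. copies of $c+X$ under $P$, and of $c+1-X$ under $Q$. Let $F\subseteq\{N<\infty\}$ be an event determined at a randomized stopping time $N$. If $Q(F)\le e^{-L'}$ with $0<L'\le L$, then*
$$\mathcal E(p)\,\mathbb E_PN\ge P(F)L'-\ln2 .$$

For symmetric $p$, the lemma compares two investors with adjacent risk aversions and the same law. To make $\mathcal E(p)$ small, the extreme mistake must be about $L$ times rarer than its neighbor. The neighbor then carries about $\ln L$ units of evidence, so it must be about $\ln L$ times rarer than the next value. Continuing in this way gives the *tower law*
$$p_k\propto w_{r-|k|},\qquad w_0=1,\quad w_i=(1+\ell_{i-1})\,w_{i-1}.$$

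**Lemma 4.3.** *Let $L\ge2$.*

1. *The tower law satisfies $\mathcal E(p)\le 4\ell_r^2/(2+\ell_r)$ and $\mathcal E(p)\le\ell_r+2$.*
2. *If $r>j$ and $d=r-j+1$, some symmetric law with full support satisfies*
$$\mathcal E(p)\le\frac{\pi^2}{2d^2}\Big(1+\frac{2+2\ln d}{d}\Big).$$
3. *Some symmetric law with full support satisfies $p_0\le1/3$ and $\mathcal E(p)\le2\ell_{r-1}/3$.*

Our main result says that Algorithm 1 matches these examples.

**Theorem 4.1.** *For all $r\ge1$ and $\delta\le1/10$,*
$$H/8\le f_r(\delta)\le19H .$$
*Moreover, let $\delta\to0$, with $r$ allowed to depend on $\delta$.*

*(a) If $\ell_r\to\infty$, in particular if $r$ is fixed, then $f_r(\delta)\sim L/\ell_r$.*

*(b) If $r/j\to\infty$, then $f_r(\delta)\sim 2r^2L/\pi^2$.*

For $r\ge j$, inequality (3) in the Appendix shows that $H$ has order $(r-j+1)^2L$. Up to constants, the best possible robo-advisor thus removes $\log^*(1/\delta)$ grid steps from the size of the mistakes. For $r<j$, the order is $L/\ell_r$.

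This improvement in order needs both adaptive stopping and, when $r\geq2$, more information than the support and variance.

**Proposition 4.1.**

1. *For some symmetric $p\in\mathcal M_r$, every $\delta$-correct rule with a fixed number $C$ of solicitations has $C\ge\frac14(r+1)^2\ln\frac1{4\delta}$.*
2. *For $r\ge2$, there are two laws in $\mathcal M_r$ with full support and equal variance such that any rule that is $\delta$-correct for both has, in the worst case,*
$$\mathbb EN\ge(2r-1)(r-1)\big((1-\delta)L-\ln2\big).$$
*Conversely, as $r\to\infty$ and $\delta\to0$, a single rule is $\delta$-correct for all of $\mathcal M_r$ and has $\mathbb EN\le(2+o(1))r^2L$.*
3. *For the uniform law, some rule never errs and has $\mathbb EN=3(2r+1)/2$.*

In regime (b), adaptive stopping therefore saves a factor $4$ over the bound of ACRS, and knowing the law saves a further $\pi^2$. For $r=1$ the variance determines the law, so Theorem 4.1 holds with only the information that ACRS assume.

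### 4.3 An Unknown Law Shared Across States

Suppose now that the same unknown law governs the mistakes in all $n$ states. Consider policies, with no deadline, that identify the whole profile $(\theta_s)$ with probability at least $1-\delta$ for every profile and every $p\in\mathcal M_r$. Let $\bar f_r(n,\delta)$ be their least worst-case expected number of solicitations, divided by $n$.

**Theorem 4.2.** *Define $\ell_k$, $j$ and $H$ from $L=\ln(n/\delta)$. Let $n\to\infty$ and $\delta\to0$ with $r^4L^5=o(n)$. Then eventually $H/8\le\bar f_r(n,\delta)\le19H$, and statements (a) and (b) of Theorem 4.1 hold for $\bar f_r(n,\delta)$.*

The policy estimates $m_\pm$ in one state and reuses the estimates in all the others. The lower bounds hold even when the law is known.

### 4.4 Regret

**Theorem 4.3.** *Fix $r$, $\Theta$, the market and the utilities, and let $T\to\infty$. For a robo-advisor that knows the laws of the mistakes,*
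$$\mathrm{Reg}(T)\sim\frac{\kappa\,n\ln T}{\ln^{(r+1)}T}\quad\text{if }\kappa>0,\qquad\qquad \mathrm{Reg}(T)\asymp\frac{\ln T}{\ln^{(r)}T}\quad\text{if }\kappa=0 .$$

The opportunity cost changes the depth of the logarithm by exactly one. For $r=1$, regret is bounded when solicitations are free and has order $\ln T/\ln\ln T$ otherwise.

For fixed $r$, the tower law has $p_0\to1$. The investor who takes longest to learn is thus one who almost never errs. When $\kappa=0$, delegating to her costs almost nothing, and the lower bound comes from a different law.

## 5 Calibration

ACRS use mistakes of size up to $3$ on a grid of step $0.1$, which corresponds to $r=30$. We ignore their truncation at the ends of the grid. At $\delta=0.01$ we have $j=3$, and the bounds give the following counts for one state.

| Setting | Solicitations | Source |
|---|---|---|
| Rounded average, any law | about 38,150 suffice | ACRS, Lemma 4.3 |
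| Support and variance known, worst law | more than 6,600 needed on average | Proposition 4.1(2) |
| Law known, worst law | more than 460 needed on average | Lemmas 4.2 and 4.3(2) |
| Law known and uniform | 91.5 suffice on average, with no error | Proposition 4.1(3) |

ACRS regard uniform mistakes as a conservative choice because they maximize entropy. The last two rows show that this reasoning does not carry over to an optimal robo-advisor that knows the law. Uniform mistakes require $O(r)$ solicitations at every confidence level, while in regime (b) the worst law requires order $r^2\ln(1/\delta)$.

## 6 Concluding Remarks and Future Developments

We have determined how far the range-based sample complexity bound of ACRS can be improved for independent mistakes with a known law. A single recursion produces both the hardest investor and the score that learns her preferences, up to constants.

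Two questions remain. Between regimes (a) and (b) we know the order of $f_r(\delta)$ but not its leading constant. Also, the condition $r^4L^5=o(n)$ in Theorem 4.2 is surely not optimal. It would be useful to know how many states, or clients, must share a law before learning it pays.

## Appendix: Proofs

Since $0\le\coth t-1/t\le t/3$ for $t>0$, we have $\frac12-\frac z{12}\le\frac1z-\frac1{e^z-1}\le\frac12$ for $z>0$. Taking $z=\ell_i$ gives
$$\frac12-\frac{\ell_i}{12}\le\frac1{\ell_i}-\frac1{\ell_{i-1}}\le\frac12 .\tag{3}$$

**Proof of Lemma 4.1.** For every $c\le\theta-1$, monotonicity of $x$ gives $U(c)\le\prod_i x(1+X_i)/m_+$. The right side is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever reaches $2/\delta$ with probability at most $\delta/2$. The same argument applies to $V(c)$ for $c\ge\theta+1$. Outside these two events we always have $\theta^-\le\theta\le\theta^+$, so any output is correct.

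The processes $\ln U(\theta)$ and $\ln V(\theta)$ are random walks $S^\pm$ with steps distributed as $Z_\pm$. Let $\mu_\pm=\mathbb EZ_\pm$, and let $\tau_\pm$ be the first time that $S^\pm\ge A$. Once both times have passed, $\theta^+\le\theta\le\theta^-$. Hence $N\le\max(\tau_+,\tau_-)$. Wald's identity gives $\mathbb E\tau_\pm\le(A+b)/\mu_\pm$, which proves (1).

Put $\zeta_\pm=S^\pm_{\tau_\pm}-\mu_\pm\tau_\pm$. Wald's second identity gives
$$\mathbb E\zeta_\pm^2=\operatorname{Var}Z_\pm\cdot\mathbb E\tau_\pm\le b(A+b).$$
Since $\mu_\pm\tau_\pm\le A+b+|\zeta_\pm|$, we have $GN\le A+b+|\zeta_+|+|\zeta_-|$. Taking expectations proves (2). ∎

**Proof of Lemma 4.2.** We may assume $\mathbb E_PN<\infty$. Under $Q$, an observation equals $c+k$ with probability $p_{1-k}$ for $1-r\le k\le r$, and equals $c+r+1$ with probability $p_{-r}$. Define $\tilde Q$ by moving this last atom to $c-r$. One observation then has the same support under $P$ and $\tilde Q$, and its divergence from $P$ to $\tilde Q$ is
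$$J=\sum_{k=1-r}^rp_k\ln\frac{p_k}{p_{1-k}}=\mathcal E(p)-Lp_{-r}.$$

Let $F'$ be the event that $F$ occurs and all $N$ observations lie in $[c-r+1,c+r]$. Then
$$\tilde Q(F')=Q(F')\le e^{-L'},\qquad P(F')\ge P(F)-p_{-r}\,\mathbb E_PN .$$
Let $\Lambda$ be the log-likelihood ratio of $P$ to $\tilde Q$ at time $N$. Changing measure gives
$$\mathbb E_P\exp(L'\mathbf 1_{F'}-\Lambda)\le e^{L'}\tilde Q(F')+1\le2 .$$
By Wald's identity and Jensen's inequality,
$$J\,\mathbb E_PN=\mathbb E_P\Lambda\ge L'P(F')-\ln2\ge L'P(F)-Lp_{-r}\,\mathbb E_PN-\ln2 .$$
Rearranging proves the lemma. ∎

**Proof of Lemma 4.3.** For a symmetric law $p_k=v_{r-|k|}/W$, where $W=v_r+2\sum_{i<r}v_i$, we have
$$W\,\mathcal E(p)=Lv_0+\sum_{i=1}^r(v_i-v_{i-1})\ln\frac{v_i}{v_{i-1}} .\tag{4}$$
The tower weights satisfy $w_i=e^{\ell_i}w_{i-1}$ and $w_i-w_{i-1}=w_{i-1}\ell_{i-1}$. The inequality $\tanh(y/2)\le y/2$ is equivalent to $y(1-e^{-y})\le2(y-1+e^{-y})$. Taking $y=\ell_i$ and multiplying by $w_i$ gives
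$$(w_i-w_{i-1})\ell_i\le2(w_i\ell_i-w_{i-1}\ell_{i-1}).$$
Since $w_0\ell_0=L$, summation yields
$$B_h:=L+\sum_{i=1}^h(w_i-w_{i-1})\ell_i\le2w_h\ell_h\qquad(h\ge0).\tag{5}$$

*Part 1.* Take $v=w$, so that $\mathcal E(p)=B_r/W$. By (3),
$$\frac{w_i}{\ell_i}-\frac{w_{i-1}}{\ell_{i-1}}=w_i\Big(\frac1{\ell_i}-\frac1{\ell_{i-1}}\Big)+w_{i-1}\le\frac{w_i}2+w_{i-1}.$$
Summing over $1\le i\le r$ and using $1/L\le w_0$, we get $w_r(1/\ell_r+1/2)\le W$. Together with (5), this is the first bound. For the second, apply (5) with $h=r-1$:
$$B_r\le2w_{r-1}\ell_{r-1}+(w_r-w_{r-1})\ell_r=(w_r-w_{r-1})(2+\ell_r)\le W(2+\ell_r).$$

*Part 2.* Let $\omega=\pi/(2d)$. Set
$$v_i=\frac{w_i}{w_j}\sin^2\omega\quad(0\le i\le j),\qquad v_i=\sin^2\big(\omega(i-j+1)\big)\quad(j\le i\le r).$$
Then $W\ge\sum_{h=1}^{2d-1}\sin^2(\omega h)=d$. By (5), the term $Lv_0$ and the terms $i\le j$ of (4) contribute at most $2\ell_j\sin^2\omega\le2\omega^2$.

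For $1\le h<d$, write $a_h=\sin(\omega h)$. Concavity of the sine gives $a_{h+1}/a_h\le1+1/h$ and $a_{h+1}-a_h\le\omega\cos(\omega h)$. Using $\ln t\le t-1$, we obtain
$$(a_{h+1}^2-a_h^2)\ln\frac{a_{h+1}^2}{a_h^2}\le4\,\frac{a_{h+1}}{a_h}(a_{h+1}-a_h)^2\le4\omega^2\Big(\cos^2(\omega h)+\frac1h\Big).$$
Since $\sum_{h=1}^{d-1}\cos^2(\omega h)=(d-1)/2$, the right side of (4) is at most $2\omega^2(d+2+2\ln d)$. Dividing by $W\ge d$ gives the claim.

*Part 3.* Take $v_i=w_i$ for $i<r$ and $v_r=w_{r-1}$. Then $W\ge3w_{r-1}$, so $p_0\le1/3$ and $\mathcal E(p)=B_{r-1}/W\le2\ell_{r-1}/3$. ∎

**Proof of Theorem 4.1.**

*Lower bounds.* Choose $c,c+1\in\Theta$ and a symmetric law $p$ with full support. Apply Lemma 4.2 with $F=\{\hat\theta=c\}$ and $L'=L$. Every $\delta$-correct rule satisfies
$$\mathbb E_cN\ge\frac{(1-\delta)L-\ln2}{\mathcal E(p)} .$$
The numerator is at least $L/2$ for $\delta\le1/10$, and it is asymptotic to $L$ as $\delta\to0$. Lemma 4.3(1) now gives the bound $H/8$ and the lower bound in (a). Lemma 4.3(2) gives the lower bound in (b), where $d\sim r\to\infty$.

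*Upper bounds.* Take $m_\pm=\mathbb E\,x(1\pm X)$, and define
$$\gamma(k)=\ln x(k)+1-x(k+1)\qquad(|k|\le r).$$
Since $\ln m\le m-1$,
$$\mathbb EZ_\pm\ge\mathbb E\gamma(\pm X),\qquad\operatorname{Var}Z_\pm\le\mathbb E\big(\ln x(\pm X)\big)^2 .\tag{6}$$
We specify scores on $\{-r,\dots,r+1\}$ and extend them by their end values. Call a score *regular* if, for some $\beta=o(L)$ and all $|k|\le r$,
$$x(k+1)\ge\tfrac12,\qquad\ln x(k)\le\beta,\qquad(\ln x(k))^2\le\beta\gamma(k).$$
For a regular score, (6) and (2) with $b=2\beta+1$ give, uniformly in $p$,
$$\mathbb EN\le\frac{(1+o(1))L}{\min_\pm\mathbb E\gamma(\pm X)} .\tag{7}$$

*Score I, for all $r$ and $\delta$.* Let $x(k)=(1+e^{\ell_{k+r}})/2$. Then $x(k+1)=1+\ell_{k+r}/2$, and therefore
$$\gamma(k)=\ln\cosh(\ell_{k+r}/2).$$
The sequence $(\ell_i)$ is convex, because $\ell_i-\ell_{i+1}=\ell_i-\ln(1+\ell_i)$ decreases in $i$. The function $\ln\cosh$ is convex and increasing on $[0,\infty)$. So $\gamma$ is convex, and since $\mathbb EX=0$, Jensen's inequality gives $\mathbb E\gamma(\pm X)\ge\gamma(0)$.

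Integrating $\tanh t\ge t/(1+t)$ gives
$$\ln\cosh(y/2)\ge\frac{y^2}{8+4y}\qquad(y\ge0).\tag{8}$$
Also $Z_\pm\le L$, because $m_\pm\ge1$. Thus (1) yields
$$\mathbb EN\le8(2L+\ln2)\,\frac{2+\ell_r}{\ell_r^2}\le18.5\,H .$$

*Score II, for regime (a).* Let $\ell'_k$ follow the same recursion from $\ell'_0=L/\ln L$. Then $\ell'_1/\ell_1\to1$. Every iterate of $y\mapsto\ln(1+y)$ is concave, increasing and zero at zero. Hence $\ell'_1/\ell_1\le\ell'_r/\ell_r\le1$, and so $\ell'_r\sim\ell_r$.

Let $x(k)=(1+e^{\ell'_{k+r}})/2$ for $k\le0$, and $x(k)=1$ for $k\ge1$. Then
$$\gamma(k)=\ln\cosh(\ell'_{k+r}/2)\ \ (k<0),\qquad\gamma(0)=\ln x(0)\in[\ell'_r-\ln2,\ \ell'_r],\qquad\gamma(k)=0\ \ (k>0).$$
By (8), this score is regular with $\beta=8+4\ell'_0$.

Put $\rho=\ell'_{r-1}/\ell'_r$, which tends to infinity because $\ell'_r$ does. Since $(e^y-1)/y$ is increasing, $\ell'_{r-i}\ge\rho^i\ell'_r$. Once $\rho\ge6$ and $\ell'_r\ge1$, it follows that
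$$\gamma(-i)\ge\tfrac12\rho^i\ell'_r-\ln2\ge(1+i)\gamma(0)\qquad(1\le i\le r).$$
Thus $\gamma(k)\ge(1-k)\gamma(0)$ for all $|k|\le r$. Consequently $\mathbb E\gamma(\pm X)\ge\gamma(0)\sim\ell_r$, and (7) proves (a).

*Score III, for regime (b).* Fix $\alpha\in(0,1)$, put $\omega=\alpha\pi/(2r)$, and let $x(k)=1-2\omega\tan(\omega k)$. For large $r$, the arguments $\omega k$ stay in a compact subinterval of $(-\pi/2,\pi/2)$. Taylor expansion gives, uniformly in $|k|\le r$,
$$\gamma(k)=2\omega^2\sec^2(\omega k)-2\omega^2\tan^2(\omega k)+O_\alpha(r^{-3})=\frac{\alpha^2\pi^2}{2r^2}+O_\alpha(r^{-3}).$$
Since $\ln x(k)=O_\alpha(1/r)$, the score is regular with $\beta=O_\alpha(1)$. Apply (7), and then let $\alpha\to1$. ∎

**Proof of Proposition 4.1.**

*Part 1.* Let $y=\pi/(2r+2)$ and $p_k\propto\cos^2(ky)$. The identity $\cos((k-1)y)+\cos((k+1)y)=2\cos y\cos(ky)$ gives $\sum_k\sqrt{p_kp_{k-1}}=\cos y$. By Le Cam's inequality, the two error probabilities of a test sum to at least half the squared Hellinger affinity. Hence $2\delta\ge\frac12(\cos y)^{2C}$. To conclude, note that for $y\le\pi/4$,
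$$-2\ln\cos y\le\tan^2y\le(4y/\pi)^2=4/(r+1)^2.$$

*Part 2.* Start from the mean-zero law with mass $r/(2r-1)$ at $1-r$ and mass $(r-1)/(2r-1)$ at $r$. Let $p$ be its mixture with the uniform law, which receives weight $\varepsilon$. As $\varepsilon\to0$,
$$\mathcal E(p)\to\frac1{2r-1}\ln\frac r{r-1}<\frac1{(2r-1)(r-1)} .$$
The law $p$ and its mirror image have the same support and variance. Lemma 4.2, with $F=\{\hat\theta=c\}$ and $\varepsilon$ small, gives the lower bound.

For the converse, take $x(k)=1-k/r^2$. Then $m_\pm=1-r^{-2}$ for every mean-zero law, and
$$\gamma(k)=r^{-2}-\tfrac12k^2r^{-4}+O(r^{-3})\ge\tfrac12r^{-2}-O(r^{-3}).$$
The score is regular with $\beta=O(1)$, so (7) applies.

*Part 3.* Stop when two observations differ by $2r$, and output their midpoint. The first extreme mistake takes $(2r+1)/2$ solicitations on average, and the opposite one takes $2r+1$ more. ∎

In the remaining proofs we apply Lemma 4.2 to the number $N_s$ of solicitations that a policy makes in one state $s$. The market path and the answers in other states serve as auxiliary randomness, whose law does not depend on $\theta_s$.

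**Proof of Theorem 4.2.**

*Lower bounds.* Fix a symmetric law $p$ from Lemma 4.3, and restrict the profiles to $\{c,c+1\}^n$. Let $v^s$ be the profile $v$ with coordinate $s$ switched. Then
$$\sum_v\sum_sP_{v^s}(\hat\theta=v)\le\sum_vP_v(\hat\theta\ne v)\le2^n\delta .$$
So some $v$ has $\sum_sP_{v^s}(\hat\theta=v)\le\delta$. For all but at most $n/\ln n$ states, it follows that $P_{v^s}(\hat\theta=v)\le e^{-L'}$, where $L'=L-\ln\ln n\sim L$.

In each such state, Lemma 4.2 (reflected if $v_s=c+1$) gives $\mathbb E_vN_s\ge(1-o(1))L/\mathcal E(p)$. Lemma 4.3 now yields all three lower bounds.

*Upper bounds.* Put $L_1=L+\ln6$, $\eta=1/(r^2L_1)$ and $M=\lceil r^4L_1^5\rceil$. Build Score I, II or III from $L_1$. By concavity, replacing $L$ with $L_1$ changes $\ell_r$ by a factor $1+o(1)$.

Each score satisfies $\frac12\le x(1\pm X)\le L_1$, and for each, $\mathbb E\gamma(\pm X)$ is at least a constant multiple of $r^{-2}$. For Score I, the latter follows from (8), because (3) gives $\ell_r\ge1/r$.

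Solicit the investor $M$ times in one state, and estimate her risk aversion there by the rounded average. Subtract this estimate from her answers to obtain residuals $\hat X_i$. Let $m_\pm$ be $\eta$ plus the average of $x(1\pm\hat X_i)$. By Hoeffding's inequality, except with probability
$$2e^{-M/(8r^2)}+4e^{-2M\eta^2/L_1^2}\le6e^{-L_1},$$
the estimate is correct and $0\le m_\pm-\mathbb E\,x(1\pm X)\le2\eta$. Call this event *success*.

In every other state, run Algorithm 1 with these $m_\pm$ and error parameter $e^{-L_1}$. If it has not stopped after $C=\lceil8r^2L_1\rceil$ solicitations, output the rounded average instead. The total error probability is at most $(6+3(n-1))e^{-L_1}\le\delta$.

Given any successful first stage,
$$\mathbb EZ_\pm\ge\mathbb E\gamma(\pm X)-4\eta=(1-o(1))\,\mathbb E\gamma(\pm X).$$
For Scores II and III, the variance condition with $b=2\beta+1$ therefore still holds eventually. Hence the upper bounds in the proof of Theorem 4.1 hold up to a factor $1+o(1)$. The first stage and its possible failure add at most $M/n+6Ce^{-L_1}=o(1)$ solicitations per state. ∎

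**Proof of Theorem 4.3.** Put $L=\ln T$, so that $\ell_k\sim\ln^{(k+1)}T$ for fixed $k$. Let $\Delta>0$ and $\bar\Delta$ be the smallest and largest utility losses from a suboptimal portfolio. Write $q=1-p_0$ for the probability of a nonzero mistake. The expected regret of one solicitation lies between $\kappa+\Delta q$ and $\kappa+\bar\Delta q$.

*Upper bounds.* Run Algorithm 1 in each state with $\delta=1/T$. Whether it errs is independent of the market path, so wrong outputs contribute at most $\bar\Delta$ in total. By Wald's identity, the solicitations in one state contribute at most $(\kappa+\bar\Delta q)\,\mathbb EN$.

Since $\mathbb EX=0$, each of $P(X>0)$ and $P(X<0)$ is at most $r$ times the other. Both are therefore at least $q/(r+1)$.

If $\kappa>0$, use Score II. It satisfies $\mathbb E\gamma(\pm X)\ge(1-q)\gamma(0)+q\gamma(-1)/(r+1)$. By (7),
$$(\kappa+\bar\Delta q)\,\mathbb EN\le(1+o(1))\,L\max\Big\{\frac\kappa{\gamma(0)},\ \frac{(\kappa+\bar\Delta)(r+1)}{\gamma(-1)}\Big\}.$$
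Because $\gamma(-1)/\gamma(0)\to\infty$, the right side equals $(1+o(1))\kappa L/\ell_r$.

If $\kappa=0$, use Score I. It satisfies $\mathbb E\gamma(\pm X)\ge q\gamma(-1)/(r+1)$, where $\gamma(-1)\sim\ell_{r-1}/2$. Then (1) gives $q\,\mathbb EN=O(L/\ell_{r-1})$. When $q=0$, solicitations cost nothing.

*Lower bounds.* In every state use the tower law if $\kappa>0$, and the law of Lemma 4.3(3) if $\kappa=0$. In both cases $\kappa+\Delta q$ is bounded away from zero. We may assume that the policy has regret at most $L^2$ for every profile, since otherwise the claimed bounds already hold.

Let $P$ correspond to the profile that equals $c$ in all states. Fix $s$, and let $Q$ correspond to raising $\theta_s$ to $c+1$. Let $\nu_s>0$ be the stationary probability of $s$. Let $F$ be the event that the robo-advisor itself selects $g(c,s)$ in state $s$ at least $\nu_sT/2$ times.

Under $P$, every other action in state $s$ has expected regret at least $\min(\Delta,\kappa+\Delta q)$. The expected number of such actions is thus $O(L^2)$. The ergodic theorem and Markov's inequality give $P(F)\to1$.

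Under $Q$, each selection counted in $F$ loses at least $\Delta$. Hence $Q(F)\le2L^2/(\Delta\nu_sT)=e^{-L'}$, where $L'=L-O(\ln L)$ and $L'\le L$ for large $T$.

Lemma 4.2 gives $\mathbb E_PN_s\ge(1-o(1))L/\mathcal E(p)$ for every $s$. The regret under $P$ is therefore at least
$$(1-o(1))\,\frac{n(\kappa+\Delta q)L}{\mathcal E(p)} .$$
If $\kappa>0$, we conclude with $\mathcal E(p)\le\ell_r+2$. If $\kappa=0$, we conclude with $q\ge2/3$ and $\mathcal E(p)\le2\ell_{r-1}/3$. ∎
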